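\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ru}{\varrho_{\mathrm{u}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Self-Repair of Warm-Started Solvers in Recursive State Estimation:\\
Exact Thresholds for Changing and Constant Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Kalman filter can avoid solving its gain equation by improving the previous gain slightly and executing the result. We determine how much improvement is needed when the initial gain is arbitrary and there is no fallback solve. The model is linear, the covariance is propagated exactly in Joseph form, and improvement is measured in the positive semidefinite order. Suppose that each update removes a fraction $\alpha$ of the excess covariance of the previous gain, and that the noise covariances are bounded and grow by at most a factor $\lambda$ per step, with the measurement noise bounded below. Then the covariance stays bounded for all such solvers and all fixed observable dynamics, however unstable, if and only if $(1-\alpha)\lambda<1$. For constant noise, suppose that each update lowers the covariance by $g(\|S\|)$ times the squared residual, where $S$ is the innovation covariance and $g(s)\le1/s$ is continuous and nonincreasing. Then all such solvers reach the Kalman filter with finite total excess risk, on every detectable and stabilizable model, if and only if $\int^\infty g=\infty$. One gradient step, one block conjugate-gradient step, or the update of one random column meets this condition. For fixed detectable dynamics, one suitably normalized gradient step per update keeps the covariance bounded under every bounded noise schedule. In contrast, warm-started conjugate gradient applied to each row separately, with any fixed iteration count below the number of measurements, diverges on some stable model from some initial data.
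\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Each update of a Kalman filter solves a linear system whose matrix is the innovation covariance. An inexact solution raises the error covariance, and this changes every later system. Ji \emph{et al.}~\cite{ji2026} separate the error of the current solve from the drift inherited through this feedback. They execute a gain only if its residual passes a fixed tolerance, and they otherwise fall back to a direct solve. Their response expansion holds at a fixed horizon. Their all-time bound requires a small tolerance and a reference loop that contracts in the Euclidean norm. Their timing study also includes a simpler device, which is to start each solve from the previous gain, and it is faster than learned correction at three of four tolerances. A warm start lets later updates continue the work left unfinished by earlier ones. We ask when this alone repairs the filter, so that no single gain has to be accurate or even stabilizing.

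Approximate Kalman updates have been built from Krylov methods~\cite{bardsley2013} and from projections that account for unfinished computation~\cite{pfortner2025}. Interleaving solver iterations with time steps is the real-time iteration of optimal control~\cite{diehl2005}. For a constant model, our recursion is dual to an actor--critic form of modified policy iteration~\cite{puterman1978} for the linear quadratic regulator. Published analyses in that setting give local robustness of value and policy iteration~\cite{pang2021,song2024}, monotone convergence under conditions on the initialization~\cite{chun2016}, and convergence of single-loop schemes under stability hypotheses on the gains~\cite{zhou2023,singleloop2026}. The closest of these, Ref.~\cite{singleloop2026}, allows any positive definite initial critic but uses a stabilizing initial gain and a small step. A stabilizing start can be avoided by discount annealing~\cite{perdomo2021} or by solving each stage of a receding horizon accurately~\cite{zhang2023}, both of which use inner loops. In $H_\infty$ control, a single-loop method converges or diverges according to its step sizes~\cite{hinf2026}. These works study particular algorithms on a fixed model. We characterize whole classes of solvers, and we let the model change while the solver runs.

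We use the model class of Ref.~\cite{ji2026}: fixed dynamics and sensors, a deterministic schedule of noise covariances, and a solver that does not see the measurements. Changes of the dynamics and sensors are treated in Corollary~\ref{cor:drift}. Arithmetic is exact throughout.

The problem is not perturbative. Take a scalar state that doubles at each step, with unit noises, unit initial variance and initial gain zero. Let each update remove a fraction $\alpha$ of the excess variance by moving the gain toward its exact value. After $k$ updates the gain is at most $k\alpha$, so the variance more than doubles at each of the first $\lfloor1/(4\alpha)\rfloor$ steps. In several dimensions the exact gain also moves during such an excursion, and so does the norm in which the solver makes progress. One might expect a sufficiently unstable system to outrun a weak solver. We show that it cannot.

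We make three contributions. First, we find the exact threshold for changing noise. A solver that removes a fraction $\alpha$ of the excess covariance tolerates noise growth by a factor $\lambda$ per step, on all observable models, exactly when $(1-\alpha)\lambda<1$ (Theorem~\ref{thm:threshold}). Faster changes can still be handled by a particular gradient step, which works for every bounded schedule on a detectable model (Theorem~\ref{thm:gradient}). Second, for constant noise on detectable and stabilizable models, an integral test decides whether a guaranteed decrease in terms of the residual forces convergence to the Kalman filter (Theorem~\ref{thm:integral}). Third, we show that progress cannot be measured row by row, or required only at every second update (Theorem~\ref{thm:failure}).

Both thresholds follow from one estimate, Lemma~\ref{lem:budget}. It bounds the growth of the covariance by an auxiliary trajectory, and shows that the solver can see only a finite total amount of that trajectory. Propagating covariance increments is the idea behind the Chandrasekhar recursions~\cite{morf1974} and Riccati monotonicity~\cite{bitmead1985}. Passing from a normalized sum to boundedness follows the pattern of adaptive control~\cite{goodwin1980}. The new element is a virtual gain that makes both arguments available for an arbitrary descent solver.

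Section~\ref{sec:setup} defines the recursion and the progress conditions. Section~\ref{sec:thresholds} states the two thresholds, Sec.~\ref{sec:changes} treats more general model changes, and Sec.~\ref{sec:failure} gives the negative results. Section~\ref{sec:discussion} concludes. Proofs are in the Appendixes.

\section{Warm-Started Gain Computation in Recursive State Estimation}
\label{sec:setup}

\subsection{Implemented and reference recursions}

Consider the linear-Gaussian model
\begin{equation}
x_{k+1}=Fx_k+w_k,\qquad z_k=Hx_k+v_k,
\end{equation}
with $x_k\in\R^n$ and $z_k\in\R^m$. The noises are independent, with covariances $Q_k\succeq0$ and $R_k\succeq\underline rI$ for some $\underline r>0$. The schedule is \emph{bounded} if $\sup_k(\|Q_k\|+\|R_k\|)<\infty$, where $\|\cdot\|$ is the spectral norm. Let $\ru$ be the largest modulus of an unobservable eigenvalue of $(F,H)$, with $\ru=0$ for an observable pair. Detectability means $\ru<1$.

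The Joseph map is
\begin{equation}
\cJ_k(P,L)=(I-LH)P(I-LH)^\T+LR_kL^\T .
\end{equation}
A \emph{run} starts from any prediction covariance $P_1\succ0$ and any gain $K_0\in\R^{n\times m}$. At step $k\ge1$ the solver returns a gain $K_k$, and
\begin{equation}
S_k=HP_kH^\T+R_k,\qquad
\hP_k=\cJ_k(P_k,K_k),\qquad
P_{k+1}=F\hP_kF^\T+Q_k .
\label{eq:run}
\end{equation}
The exact local gain is $K_k^\loc=P_kH^\T S_k^{-1}$, and a gain $L$ has residual $\rho_k(L)=LS_k-P_kH^\T$. Expanding the Joseph map gives
\begin{equation}
\cJ_k(P_k,L-Z)=\cJ_k(P_k,L)-Z\rho_k(L)^\T-\rho_k(L)Z^\T+ZS_kZ^\T .
\label{eq:expand}
\end{equation}
In particular, $K_k^\loc$ minimizes $\cJ_k(P_k,\cdot)$ in the semidefinite order. The defects before and after the solve are
\begin{equation}
A_k=K_{k-1}-K_k^\loc,\qquad E_k=K_k-K_k^\loc ,
\end{equation}
and we abbreviate $\rho_k=\rho_k(K_{k-1})=A_kS_k$.

A star marks the reference run, which starts from the same $P_1$ and always uses the exact gain. Put $\Xi_k=\hP_k-\hP_k^\star$ and $\Phi_k^\star=(I-K_k^\star H)F$. Comparing $K_k^\loc$ with $K_k^\star$ gives
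\begin{equation}
0\preceq\Xi_k\preceq\Phi_k^\star\Xi_{k-1}(\Phi_k^\star)^\T+E_kS_kE_k^\T,\qquad \Xi_0=0 .
\label{eq:mismatch}
\end{equation}
This is a consequence of Proposition~1 of Ref.~\cite{ji2026}. By Proposition~2 there, $\tr\Xi_k$ is the excess mean-square error, conditional on any randomness of the solver.

\subsection{Progress conditions}

The improvement over reusing the previous gain is the matrix
\begin{equation}
D_k=\cJ_k(P_k,K_{k-1})-\hP_k=A_kS_kA_k^\T-E_kS_kE_k^\T .
\end{equation}
By Eq.~\eqref{eq:expand} it can be computed without an inverse. We use two lower bounds on it. Neither restricts how the solver chooses among the gains that satisfy the bound.

For $0<\alpha<1$, a run is \emph{$\alpha$-contractive} if, for all $k$,
\begin{equation}
D_k\succeq\alpha\,\rho_kS_k^{-1}\rho_k^\T,
\qquad\text{equivalently}\qquad
E_kS_kE_k^\T\preceq(1-\alpha)A_kS_kA_k^\T .
\label{eq:contractive}
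\end{equation}
This holds when $E_k=A_kq(S_k)$ for a polynomial with $q^2\le1-\alpha$ on the spectrum of $S_k$, as in Chebyshev iteration.

A fixed number of iterations may achieve a smaller fraction as $S_k$ grows, so we also need a weaker condition. A \emph{modulus} is a continuous nonincreasing function $g$ on $(0,\infty)$ with $0<g(s)\le1/s$. Let $\cG_k$ be the history of the solver through step $k$. A run \emph{has modulus $g$} if there are $p>0$ and $\cG_k$-measurable matrices $0\preceq\Pi_k\preceq I$ such that
\begin{equation}
D_k\succeq g(\|S_k\|)\,\rho_k\Pi_k\rho_k^\T,\qquad
\E[\Pi_k\mid\cG_{k-1}]\succeq pI .
\label{eq:modulus}
\end{equation}
The matrix $\Pi_k$ records which directions a randomized solver treats. An $\alpha$-contractive run has modulus $\alpha/s$ with $\Pi_k=I$.

\subsection{Solvers that satisfy the conditions}
\label{subsec:solvers}

For an update $K_k=K_{k-1}-\rho_kM$, Eq.~\eqref{eq:expand} gives $D_k=\rho_k(M+M^\T-MS_kM^\T)\rho_k^\T$. This yields the following examples.

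\emph{Gradient step.} If $M=I/\tau$ with $\tau\ge\|S_k\|$, then $D_k\succeq\rho_k\rho_k^\T/\tau$. The choice $\tau=\tr S_k$ has modulus $1/(ms)$ with $\Pi_k=I$.

\emph{Galerkin step.} If $V$ has orthonormal columns and $M=V(V^\T S_kV)^{-1}V^\T$, then $D_k\succeq\rho_kVV^\T\rho_k^\T/\|S_k\|$. Block conjugate gradient (CG)~\cite{oleary1980} uses a subspace that contains the range of $\rho_k^\T$. With any positive number of iterations it therefore has modulus $1/s$ with $\Pi_k=I$. A uniformly random coordinate vector $V$ updates one column of the gain and has modulus $1/s$ with $p=1/m$.

\emph{External proposals.} Follow either step by a Galerkin step whose subspace contains the rows of the difference between an arbitrary proposal and the current gain. This can only increase $D_k$, and the resulting covariance is no larger than that of the proposal. A learned or quantum solver can be used in this way with no assumption on its accuracy.

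\section{Exact Thresholds for Self-Repair}
\label{sec:thresholds}

\subsection{A finite budget for covariance growth}

For $\lambda\ge1$, we say that the schedule \emph{has growth at most $\lambda$} if
\begin{equation}
Q_{k+1}\preceq\lambda Q_k,\qquad R_{k+1}\preceq\lambda R_k\qquad\text{for all }k .
\label{eq:growth}
\end{equation}
Decreases are unrestricted. Since $P_1\succ0$, we can fix $\beta>0$ with $F\cJ_1(P_1,K_0)F^\T+Q_1\preceq(1+\beta)P_1$.

\begin{lemma}[Growth budget]
\label{lem:budget}
Assume Eq.~\eqref{eq:growth} and $D_1\succeq0$. Put $X_1=P_1^{1/2}$. For $k=1,2,\ldots$, choose a matrix $G_k$ with
\begin{equation}
0\preceq G_k\preceq S_k^{-1},\qquad D_{k+1}\succeq\rho_{k+1}G_k\rho_{k+1}^\T,
\label{eq:G}
\end{equation}
and define
\begin{equation}
K_k'=K_k-\rho_k(K_k)G_k,\qquad Y_k=HX_k,\qquad X_{k+1}=F(I-K_k'H)X_k .
\end{equation}
Then $\cJ_k(P_k,K_k')\preceq\hP_k$, and
\begin{equation}
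P_{k+1}\preceq\lambda P_k+\beta X_kX_k^\T,\qquad
X_kX_k^\T\preceq P_k,\qquad
\sum_{j<k}Y_j^\T G_jY_j\preceq I_n .
\label{eq:budget}
\end{equation}
Equation~\eqref{eq:budget} at index $k$ uses only $G_1,\ldots,G_{k-1}$, so it is available when $G_k$ is chosen.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

The virtual gain $K_k'$ is never executed. It applies to step $k$ the improvement that the solver will make at step $k+1$. The first inequality in Eq.~\eqref{eq:budget} says that all growth beyond the factor $\lambda$ is carried by $X_k$. The last bounds the part of $X_k$ that the sensors see, with a constant that involves neither $F$ nor $H$.

\subsection{Changing noise}

\begin{theorem}[Exact threshold under changing noise]
\label{thm:threshold}
Let $0<\alpha<1$ and $\lambda\ge1$.

(a) Suppose that the schedule is bounded and has growth at most $\lambda$, and that
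\begin{equation}
(1-\alpha)\lambda+\alpha\ru^2<1 .
\label{eq:threshold}
\end{equation}
Then there is a constant $C$, independent of $P_1$, $K_0$ and the solver, such that every $\alpha$-contractive run satisfies $\limsup_k\|\hP_k\|\le C$.

(b) If $(1-\alpha)\lambda\ge1$, there is an observable model, with a bounded schedule of growth at most $\lambda$, on which some $\alpha$-contractive run has $\|\hP_k\|\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

For observable models, the exact condition is thus $(1-\alpha)\lambda<1$. The example in part~(b) has $F=0$, so it fails only because the solver cannot follow a prescribed sequence of linear systems. Part~(a) shows that unstable dynamics and covariance feedback cost nothing further at the level of this threshold. The required accuracy is relative to the warm start and depends only on how fast the noise can rise. For example, a schedule that rises by at most $3\%$ per step is handled by removing $3\%$ of the excess covariance at each update.

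\subsection{Constant noise}

Suppose that $Q_k=Q$ and $R_k=R$, that $(F,H)$ is detectable, and that $(F,Q^{1/2})$ is stabilizable. It is classical that the reference run then converges to limits $\hP_\infty$ and $K_\infty$, and that $\Phi_\infty=(I-K_\infty H)F$ has spectral radius $\varrho_\infty<1$~\cite{anderson1979}.

\begin{theorem}[Exact criterion under constant noise]
\label{thm:integral}
Let $g$ be a modulus.

(a) If $\int_1^\infty g(s)\,ds=\infty$, then on every constant, detectable and stabilizable model, every run with modulus $g$ satisfies, almost surely,
\begin{equation}
\sum_{k=1}^\infty\tr\Xi_k<\infty,\qquad K_k\to K_\infty .
\label{eq:finite}
\end{equation}
If the run is $\alpha$-contractive, then also $\limsup_k\|\hP_k-\hP_\infty\|^{1/k}\le\max\{1-\alpha,\varrho_\infty^2\}$.

(b) If the integral is finite, some run with modulus $g$ and $\Pi_k=I$ has $\hP_k\to\infty$ on the scalar model $F=2$, $H=Q=R=1$.
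\end{theorem}

\begin{proof}
See Appendix~\ref{app:integral}.
\end{proof}

All the solvers of Sec.~\ref{subsec:solvers} fall under part~(a). None needs a stabilizing initial gain, a residual tolerance or an exact solve. Their modulus $c/s$ is near the boundary: a modulus that decays like $1/(s\log s)$ still suffices, whereas one that decays like $1/(s\log^2s)$ does not.

\section{Faster Noise Changes and Changing Dynamics}
\label{sec:changes}

Theorem~\ref{thm:threshold}(b) concerns the worst solver in a class. That solver moves its remaining error into directions whose noise is about to rise. A gradient step also controls the error in a fixed norm, and with a slowly decaying normalization it escapes the threshold. Such normalizations are standard in robust adaptive control~\cite{ioannou1996}.

\begin{theorem}[One product per update]
\label{thm:gradient}
Let $\ru^2<\mu<1$ and $\tau_0=0$, and use the update
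\begin{equation}
\tau_k=\max\{\tr S_k,\ \mu\tau_{k-1}\},\qquad
K_k=K_{k-1}-\frac{K_{k-1}S_k-P_kH^\T}{\tau_k} .
\label{eq:leaky}
\end{equation}
Then $\sup_k\|\hP_k\|<\infty$ for every bounded schedule and all initial data. If the schedule is constant and $(F,Q^{1/2})$ is stabilizable, Eq.~\eqref{eq:finite} also holds.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gradient}.
\end{proof}

For observable models any $\mu\in(0,1)$ works, so the update needs no tuning to the model.

We next let all four matrices change, as happens after a change of network topology. Step $k$ now uses $\theta_k=(F_k,H_k,Q_k,R_k)$ in Eq.~\eqref{eq:run}.

\begin{corollary}[Drift and jumps]
\label{cor:drift}
Let all $\theta_k$ lie in a compact set of models with $(F,H)$ detectable and $Q,R\succ0$. Fix the initial data and a modulus $g$ with $\int_1^\infty g=\infty$. There are positive constants $\nu_0$, $N$ and $C$ such that every run with modulus $g$ and $\Pi_k=I$ has the following properties.

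(a) If $\|\theta_{k+1}-\theta_k\|\le\nu_0$ except at jump times that are at least $N$ steps apart, then $\sup_k\|\hP_k\|\le C$.

(b) If $\|\theta_{k+1}-\theta_k\|\le\nu\le\nu_0$ for all $k$, then $\limsup_k\|\Xi_k\|\le C\nu^2$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

The jumps may have any size within the compact set, and a jump may leave the current gain destabilizing.

\section{Failure without Matrix Descent at Every Update}
\label{sec:failure}

The rows of the gain solve $n$ systems with the same matrix, and it is natural to run CG on each separately. This lowers every diagonal entry of the posterior covariance relative to reusing the previous gain. It need not give $D_k\succeq0$, because different rows receive different polynomials in $S_k$.

\begin{theorem}[Two ways to lose self-repair]
\label{thm:failure}
(a) Let $1\le t<m$ and $\kappa>1$. There are a constant model with $n=13m$, $F^2=0$ and $Q,R\succ0$, and initial data, with the following property. If each row of $K_k$ is obtained by $t$ CG iterations started from the same row of $K_{k-1}$, then $S_k$ is constant with condition number at most $\kappa$, but $\tr\hP_k\ge c\,4^k$ for some $c>0$.

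(b) For every $0<\alpha<1$, there are a constant observable model with $n=3$, $m=2$ and $Q,R\succ0$, and a run with unbounded covariance, such that $D_k\succeq0$ for all $k$ and Eq.~\eqref{eq:contractive} holds for all odd $k$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:failure}.
\end{proof}

In part~(a), each solve multiplies the energy-norm error of every row by at most $(\kappa-1)/(\kappa+1)$, which can be made arbitrarily small. The filter still diverges, although the zero gain would keep it bounded. On the same model and initial data, a single gradient step or block CG step per update converges to the Kalman filter by Theorem~\ref{thm:integral}. The result concerns a fixed iteration count. It does not apply to the warm-start baseline of Ref.~\cite{ji2026}, which iterates to an absolute tolerance.

\section{Discussion and Conclusions}
\label{sec:discussion}

For a warm-started filter, long-run safety does not require any gain to be accurate. It is enough that each gain improves on the previous one in the semidefinite order, by an amount that Theorems~\ref{thm:threshold} and~\ref{thm:integral} determine exactly for their respective solver classes. Equation~\eqref{eq:modulus} can therefore serve as an execution criterion that one gradient step always meets, so that no direct fallback is needed. Theorem~\ref{thm:failure} shows that a small relative error in each row is no substitute.

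The guarantees have limits. The example in Sec.~\ref{sec:intro} shows that transients can be exponentially large in $1/\alpha$, so the tolerance of Ref.~\cite{ji2026} remains useful when every step must be accurate. Only the cost of the solve is reduced, since the covariance is still propagated in full. The constants in Corollary~\ref{cor:drift} come from compactness and depend on the initial data. The counterexamples use specially chosen initial data. Finally, we have not determined the exact threshold when $\ru>0$, and we do not treat solvers that use the measurements.

\appendix

\section{Proof of the Growth Budget}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Write $\sigma=\rho_k(K_k)$, $\rho=\rho_{k+1}$, $G=G_k$ and $B'=I-K_k'H$. Since $0\preceq G\preceq S_k^{-1}$, we have $GS_kG\preceq G$. Equation~\eqref{eq:expand} at step $k$ gives
\begin{equation}
\cJ_k(P_k,K_k')=\hP_k-2\sigma G\sigma^\T+\sigma GS_kG\sigma^\T\preceq\hP_k-\sigma G\sigma^\T ,
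\label{eq:lemA}
\end{equation}
which proves the first assertion. At step $k+1$, Eqs.~\eqref{eq:expand} and~\eqref{eq:G} give
\begin{align}
\cJ_{k+1}(P_{k+1},K_k')
&=\hP_{k+1}+D_{k+1}-\sigma G\rho^\T-\rho G\sigma^\T+\sigma GS_{k+1}G\sigma^\T\nonumber\\
&\succeq\hP_{k+1}+(\rho-\sigma)G(\rho-\sigma)^\T-\sigma G\sigma^\T
\succeq\hP_{k+1}-\sigma G\sigma^\T .
\label{eq:lemB}
\end{align}
Combine Eqs.~\eqref{eq:lemA} and~\eqref{eq:lemB}, using $\lambda\ge1$ and $R_{k+1}\preceq\lambda R_k$:
\[
\hP_{k+1}-\lambda\hP_k
\preceq\cJ_{k+1}(P_{k+1},K_k')-\lambda\cJ_k(P_k,K_k')
\preceq B'(P_{k+1}-\lambda P_k)B'^\T .
\]
Since $Q_{k+1}\preceq\lambda Q_k$, it follows that $P_{k+2}-\lambda P_{k+1}\preceq FB'(P_{k+1}-\lambda P_k)(FB')^\T$. The first inequality in Eq.~\eqref{eq:budget} holds at $k=1$ by $D_1\succeq0$ and the choice of $\beta$. It therefore holds for all $k$ by induction.

For the other two, put $\mathcal I_k=I-\sum_{j<k}Y_j^\T G_jY_j$. We show by induction that
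\begin{equation}
\begin{pmatrix}P_k&X_k\\X_k^\T&\mathcal I_k\end{pmatrix}\succeq0 .
\label{eq:joint}
\end{equation}
This is clear for $k=1$. Given Eq.~\eqref{eq:joint}, let $(e,\xi)$ be an auxiliary Gaussian vector with this covariance. Let $v$ be independent of it with covariance $R_k$, and put $r=He+v$ and $\hat e=e-K_kr$. Then $r$ has covariance $S_k$, and its cross-covariances with $\hat e$ and $\xi$ are $-\sigma$ and $Y_k^\T$. The covariance of $(\hat e,\xi)$ given $r$ is positive semidefinite. It remains so when $S_k^{-1}$ is replaced by the smaller matrix $G$ in the Schur complement. Hence
\[
\begin{pmatrix}\hP_k&(I-K_kH)X_k\\X_k^\T(I-K_kH)^\T&\mathcal I_k\end{pmatrix}
-\begin{pmatrix}-\sigma\\Y_k^\T\end{pmatrix}G\begin{pmatrix}-\sigma\\Y_k^\T\end{pmatrix}^{\T}
=\begin{pmatrix}\hP_k-\sigma G\sigma^\T&B'X_k\\(B'X_k)^\T&\mathcal I_{k+1}\end{pmatrix}\succeq0 .
\]
Increase the upper left block to $\hP_k$, apply the congruence $\diag(F,I)$, and add $Q_k$ to that block. This gives Eq.~\eqref{eq:joint} at $k+1$. Finally, Eq.~\eqref{eq:joint} implies $\mathcal I_k\succeq0$. Together with $\mathcal I_k\preceq I$, it also implies $X_kX_k^\T\preceq P_k$.
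\end{proof}

\section{Proofs of the Thresholds}

\subsection{Preliminaries}
\label{app:prelim}

The pairs $(F,H)$ and $(F,HF)$ have the same nonzero unobservable eigenvalues. Pole placement therefore gives a gain $K^\circ$ for which
\[
\Phi^\circ=(I-K^\circ H)F\qquad\text{and}\qquad\Psi^\circ=F(I-K^\circ H)
\]
have spectral radius $\ru$. Given $\gamma>\ru^2$, a change of state coordinates makes the squared norm of either one at most $\gamma$. Such a change leaves $S_k$ fixed and preserves Eqs.~\eqref{eq:contractive}, \eqref{eq:modulus}, \eqref{eq:growth} and~\eqref{eq:leaky}. For any gain $L$,
\begin{equation}
F(I-LH)X_k=\Psi^\circ X_k+F(K^\circ-L)Y_k .
\label{eq:inject}
\end{equation}

Put $B_k=I-K_kH$. Lemma~\ref{lem:budget} and the inequality $\underline rK_kK_k^\T\preceq\hP_k$ give
\begin{equation}
\cJ_{k+1}(P_{k+1},K_k)\preceq\lambda\hP_k+\beta B_kX_kX_k^\T B_k^\T,\qquad
\|B_k\|^2\le C(1+\|\hP_k\|).
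\label{eq:stale}
\end{equation}
We write $\epsilon_k=\tr(E_kS_kE_k^\T)$. The letter $C$ denotes constants that do not depend on $k$.

\subsection{Changing noise}
\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Choose $\gamma>\ru^2$ with $\omega=(1-\alpha)\lambda+\alpha\gamma<1$. Then $\gamma<1$. Use coordinates with $\|\Psi^\circ\|^2\le\gamma$.

Equation~\eqref{eq:budget} at index $k$ gives $P_{k+1}\preceq(\lambda+\beta)P_k$, and hence $S_{k+1}\preceq(\lambda+\beta)S_k$. The choice $G_k=\alpha(\lambda+\beta)^{-1}S_k^{-1}$ therefore satisfies Eq.~\eqref{eq:G}. By induction the lemma applies at all steps, and
\begin{equation}
\sum_k\|S_k^{-1/2}Y_k\|_F^2\le n(\lambda+\beta)/\alpha .
\label{eq:visible}
\end{equation}

Let $L$ be $K_k$ or $K_k'$, so that $\cJ_k(P_k,L)\preceq\hP_k$. In the notation of Appendix~\ref{app:lemma}, $Lr$ is the difference of $e$ and $e-Lr$. Thus $LS_kL^\T\preceq2P_k+2\hP_k$. Put $M_k=1+\max_{j\le k}\|P_j\|$. Since $F\hP_kF^\T\preceq P_{k+1}\preceq(\lambda+\beta)P_k$, we obtain
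\[
\|F(K^\circ-L)S_k^{1/2}\|^2\le CM_k .
\]
By Eq.~\eqref{eq:visible}, the last term of Eq.~\eqref{eq:inject} has norm $o(M_k^{1/2})$. Taking $L=K_k'$ gives $\|X_{k+1}\|\le\sqrt\gamma\|X_k\|+o(M_k^{1/2})$. Since $M_k$ is nondecreasing, $\|X_k\|^2=o(M_k)$. Taking $L=K_k$ then gives $\|FB_kX_k\|^2=o(M_k)$.

Equation~\eqref{eq:contractive} and the optimality of the local gain imply
\begin{equation}
\hP_{k+1}\preceq(1-\alpha)\cJ_{k+1}(P_{k+1},K_k)+\alpha\cJ_{k+1}(P_{k+1},K^\circ).
\label{eq:mix}
\end{equation}
Insert Eq.~\eqref{eq:stale}, apply the congruence $F$, and add $Q_{k+1}$. Using $\lambda F\hP_kF^\T+Q_{k+1}\preceq\lambda P_{k+1}$, we find
\[
\|P_{k+2}\|\le\omega\|P_{k+1}\|+C_0+o(M_k),\qquad
C_0=\sup_j\|FK^\circ R_j(FK^\circ)^\T+Q_j\| .
\]
For large $k$ the right side is at most $\frac{1+\omega}2M_{k+1}+C_0$, so $M_k$ is bounded. Consequently $X_k\to0$ and $\limsup_k\|P_k\|\le C_0/(1-\omega)$. Equations~\eqref{eq:stale} and~\eqref{eq:mix} now give
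\[
\|\hP_{k+1}\|\le\bigl[(1-\alpha)\lambda+o(1)\bigr]\|\hP_k\|+C_1+o(1),
\]
where $C_1$ depends only on the model, $\alpha$ and $\lambda$. Since $(1-\alpha)\lambda<1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Here $\lambda>1$. Take $n=1$, $F=0$, $H=(1,0,0)^\T$ and $Q_k=P_1=1$. Let $R_k=\diag(c_k,c_k,\lambda/c_k)$, where $c_k$ alternates between $1$ and $\lambda$. Then $P_k=1$ and $K_k^\loc=(1/(1+c_k),0,0)$.

Let the solver attain equality in Eq.~\eqref{eq:contractive}, with $E_k$ supported on whichever of the last two sensors currently has variance $1$. That variance is $\lambda$ at the next step. We have $A_{k+1}=E_k+(K_k^\loc-K_{k+1}^\loc)$, and the second term is supported on the first sensor. Hence
\[
\epsilon_{k+1}\ge(1-\alpha)(\lambda\epsilon_k+b),\qquad
b=2\Bigl(\frac12-\frac1{1+\lambda}\Bigr)^2>0 .
\]
Thus $\hP_k\ge\epsilon_k\to\infty$.
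\end{proof}

\subsection{Constant noise}
\label{app:integral}

\begin{proof}[Proof of Theorem~\ref{thm:integral}(a)]
We use Lemma~\ref{lem:budget} with $\lambda=1$, in coordinates where $\|\Psi^\circ\|<1$.

\emph{Step 1: the innovation covariance is bounded.} Define
\[
s_1=\|S_1\|,\qquad s_{k+1}=s_k+\beta\|Y_k\|_F^2,\qquad G_k=g(s_{k+1})\Pi_{k+1}.
\]
Equation~\eqref{eq:budget} up to index $k$ gives $\|S_j\|\le s_j$ for $j\le k+1$. Since $g$ is nonincreasing and $g(s)\le1/s$, the matrix $G_k$ satisfies Eq.~\eqref{eq:G}. So the lemma applies at all steps. Both $Y_k$ and $s_{k+1}$ are $\cG_k$-measurable. Taking the trace and the expectation of the last inequality in Eq.~\eqref{eq:budget} yields
\[
p\,\E\sum_kg(s_{k+1})\|Y_k\|_F^2\le n .
\]
Moreover $\|Y_k\|_F^2\le\tr S_k\le ms_k$, so $s_{k+1}\le cs_k$ with $c=1+\beta m$. For $s\in[s_k,s_{k+1}]$ we therefore have $g(cs)\le g(s_{k+1})$. With $s_\infty=\lim_ks_k$, almost surely
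\[
\int_{s_1}^{s_\infty}g(cs)\,ds\le\sum_kg(s_{k+1})(s_{k+1}-s_k)<\infty .
\]
The hypothesis on $g$ forces $s_\infty<\infty$. Equivalently, $\sum_k\|Y_k\|_F^2<\infty$.

\emph{Step 2: the prediction covariance is bounded.} Put $u_k=1+\|P_1\|+\beta\sum_{j\le k}\|X_j\|_F^2$. Then $\|P_{k+1}\|\le u_k$. From $\cJ_k(P_k,K_k')\preceq\hP_k$ we get $\underline r\|FK_k'\|^2\le u_k$. Apply Young's convolution inequality to Eq.~\eqref{eq:inject} with $L=K_k'$. This gives
\[
u_{k+1}\le C+C\sum_{j\le k}u_j\|Y_j\|_F^2 .
\]
By Step~1 and the discrete Gronwall inequality, $u_k$ is bounded. Thus $\sum_k\|X_k\|_F^2<\infty$.

\emph{Step 3: the residuals are square summable.} Equation~\eqref{eq:stale} gives
\[
\tr\hP_{k+1}+\tr D_{k+1}\le\tr\hP_k+C\|X_k\|_F^2(1+\tr\hP_k).
\]
Hence $\hP_k$ is bounded and $\sum_k\tr D_k<\infty$. Since $g(\|S_k\|)\ge g(s_\infty)>0$, the variables
\[
\zeta_k=\frac{\tr(\rho_k\Pi_k\rho_k^\T)}{1+\|\rho_k\|_F^2}\in[0,1]
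\]
are almost surely summable. Stop at the first time their partial sum exceeds an integer $b$. The sum of $\E[\zeta_k\mid\cG_{k-1}]$ up to that time has expectation at most $b+1$. Letting $b\to\infty$ shows that $\sum_k\E[\zeta_k\mid\cG_{k-1}]<\infty$ almost surely. Since $\rho_k$ is $\cG_{k-1}$-measurable, each term is at least $p\|\rho_k\|_F^2/(1+\|\rho_k\|_F^2)$. Therefore $\sum_k\|\rho_k\|_F^2<\infty$.

\emph{Step 4: convergence.} Since $D_k\succeq0$, we have $\epsilon_k\le\|\rho_k\|_F^2/\underline r$, which is summable. In suitable coordinates, $\|\Phi_k^\star\|$ is eventually below a constant less than one. Equation~\eqref{eq:mismatch} then gives $\sum_k\tr\Xi_k<\infty$. It follows that $K_k^\loc\to K_\infty$. Since $E_k\to0$, also $K_k\to K_\infty$.

\emph{Step 5: the rate.} Fix $\eta>0$ and put $\xi_k=\|\hP_k-\hP_\infty\|$, in coordinates where $\|\Phi_\infty\|^2<\varrho_\infty^2+\eta$. The exact Riccati step has derivative $Z\mapsto\Phi_\infty Z\Phi_\infty^\T$ at $\hP_\infty$. Also $A_k=E_{k-1}+K_{k-1}^\loc-K_k^\loc$, the local gain is locally Lipschitz in the covariance, and $S_k$ converges. For an $\alpha$-contractive run and large $k$, therefore,
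\[
\xi_k\le(\varrho_\infty^2+\eta)\xi_{k-1}+\epsilon_k,\qquad
\epsilon_k\le(1-\alpha+\eta)\epsilon_{k-1}+C_\eta(\xi_{k-1}^2+\xi_{k-2}^2).
\]
Since $\xi_k\to0$, the vector $(\epsilon_k,\xi_k,\xi_{k-1})$ is dominated by a nonnegative linear recursion whose matrix converges. The limit is triangular with diagonal $(1-\alpha+\eta,\varrho_\infty^2+\eta,0)$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integral}(b)]
Take $K_0=0$ and $K_k=K_{k-1}-g(S_k)\rho_k$. This is a gradient step with modulus $g$. Choose $P_1\ge1$ so large that $\int_{S_1/2}^\infty g\le1/8$. We show by induction that $0\le K_k\le1/4$.

If this holds before step $k$, then $P_{j+1}\ge\frac94P_j+1$ for $j<k$, and so $S_{j+1}\ge2S_j$. For $j\le k$ we have $0\le-\rho_j\le S_j$, and hence
\[
0\le K_j-K_{j-1}\le g(S_j)S_j\le2\int_{S_j/2}^{S_j}g .
\]
These intervals do not overlap, so $0\le K_k\le1/4$. Consequently $\hP_k\ge\frac9{16}P_k\to\infty$.
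\end{proof}

\section{Proofs for More General Model Changes}

\subsection{One product per update}
\label{app:gradient}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
Choose $\ru^2<\gamma<\mu$ and coordinates with $\|\Phi^\circ\|^2\le\gamma$. Put $U_k=K_k-K^\circ=U_{k-1}-\rho_k/\tau_k$. Combining $D_k\succeq\rho_k\rho_k^\T/\tau_k$ with Eq.~\eqref{eq:expand} gives
\[
\hP_k-\cJ_k(P_k,K^\circ)\preceq\tau_k\bigl(U_{k-1}U_{k-1}^\T-U_kU_k^\T\bigr)-U_{k-1}S_kU_{k-1}^\T .
\]
This is a matrix form of the usual three-point inequality for a gradient step~\cite{beck2009}. For $k\ge2$ we have $\tr\cJ_k(P_k,K^\circ)\le\gamma\tr\hP_{k-1}+c$, where $c$ is finite because the schedule is bounded. Define
\[
a_k=\frac{\tr\hP_k}{\tau_k},\qquad d_k=\|U_k\|_F^2,\qquad u_k=a_k+d_k,\qquad\delta=1-\frac\gamma\mu .
\]
Take traces and divide by $\tau_k\ge\mu\tau_{k-1}$:
\begin{equation}
u_k\le u_{k-1}-\delta a_{k-1}+\frac{c-\underline rd_{k-1}}{\tau_k}.
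\label{eq:u}
\end{equation}
Since $\tau_k\ge\underline r$, this implies $u_k\le(1-\delta\underline r/\tau_k)u_{k-1}+c/\tau_k$. Hence $u_k\le\max\{u_1,c/(\delta\underline r)\}$.

It remains to bound $\tau_k$. We have $\tr S_k\le C_1(1+\tr\hP_{k-1})$, and therefore
\[
\log\frac{\tau_k}{\tau_{k-1}}\le\frac{\tau_k}{\tau_{k-1}}-1\le-(1-\mu)+C_1a_{k-1}+\frac{C_1}{\tau_{k-1}} .
\]
Put $\psi_k=\log\tau_k+C_1u_k/\delta$. Adding $C_1/\delta$ times Eq.~\eqref{eq:u} gives
\[
\psi_k\le\psi_{k-1}-(1-\mu)+C_2/\tau_{k-1}.
\]
Thus $\psi$ does not increase at a step with $\tau_{k-1}\ge C_2/(1-\mu)$. At any other step, $\psi_{k-1}$ is bounded above because $u$ is bounded, and the increment is at most $C_2/\underline r$. So $\psi_k$, $\tau_k$ and $\tr\hP_k=a_k\tau_k$ are bounded above.

The run is then $\alpha$-contractive with $\alpha=\underline r/(2\sup_k\tau_k)$. Theorem~\ref{thm:integral} gives the last assertion.
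\end{proof}

\subsection{Drift and jumps}
\label{app:drift}

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
(a) Call $(P_k,K_{k-1})$ the state of the run. We consider only states with $P\succeq qI$, where $q>0$ is a common lower bound for $P_1$ and all the matrices $Q$. Since $\underline rK_kK_k^\T\preceq\hP_k\preceq\cJ_k(P_k,K_{k-1})$, the states reachable from a bounded set in a bounded number of steps form a bounded set. The stationary states depend continuously on the model. Let $\mathcal B$ be an open ball that contains all of them and the initial state.

We claim that for every bounded set $\mathcal B'$ there are $N'$ and $\nu'>0$ with the following property. A run that starts in $\mathcal B'$ and has drift at most $\nu'$ for $N'$ steps is in $\mathcal B$ after one of those steps. Otherwise, for each $j$ there is a run from $\mathcal B'$ that has drift at most $1/j$ and avoids $\mathcal B$ for $j$ steps. A diagonal subsequence converges to an infinite run of a constant model. This run has modulus $g$, because Eq.~\eqref{eq:modulus} with $\Pi_k=I$ is a closed condition. It never enters $\mathcal B$, which contradicts Theorem~\ref{thm:integral}.

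Apply the claim to $\mathcal B$, obtaining $N_1$ and $\nu_1$. Apply it to the set reachable from $\mathcal B$ in at most $N_1$ steps, obtaining $N_2$ and $\nu_2$. Put $N=N_2+1$ and $\nu_0=\min\{\nu_1,\nu_2\}$. After a visit to $\mathcal B$, either the next $N_1$ steps contain no jump, or they contain a jump that is followed by $N_2$ steps without one. In both cases the run returns to $\mathcal B$ within $N_1+N_2$ steps. This proves (a).

(b) The case $\nu=0$ is Theorem~\ref{thm:integral}, so let $\nu>0$. Part~(a) applies also to the reference run. All covariances and gains are therefore bounded, and $P_k$, $P_k^\star$ and $\hP_k^\star$ are uniformly positive definite. The estimates below hold for large $k$, with constants $c>0$ and $C$ independent of $\nu$.

Put $\Lambda_k=F_k(I-K_kH_k)$. Comparing step $k+1$ with reuse of $K_k$ gives
\[
P_{k+2}-P_{k+1}\preceq\Lambda_k(P_{k+1}-P_k)\Lambda_k^\T+C\nu I,\qquad
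\Lambda_kP_k\Lambda_k^\T\preceq(1-c)P_{k+1}.
\]
The least $\delta_k\ge0$ with $P_{k+1}-P_k\preceq\delta_kP_k$ thus satisfies $\delta_{k+1}\le(1-c)\delta_k+C\nu$. Hence $P_{k+1}\preceq P_k+C\nu I$, and the same holds for the reference run. For that run we can also try the gain $K_{k+1}^\star$ at step $k$, which gives
\[
P_{k+1}^\star-P_{k+2}^\star\preceq\Lambda_{k+1}^\star(P_k^\star-P_{k+1}^\star)(\Lambda_{k+1}^\star)^\T+C\nu I .
\]
The same argument bounds $P_k^\star-P_{k+1}^\star$ above. So $\|\hP_{k+1}^\star-\hP_k^\star\|\le C\nu$.

Since $S_k$ is bounded, the run is $\alpha$-contractive for a uniform $\alpha$. Put $\Phi_{k+1}^\star=(I-K_{k+1}^\star H_{k+1})F_k$. Equation~\eqref{eq:mix}, with $K_{k+1}^\star$ in place of $K^\circ$, yields
\[
\Xi_{k+1}\preceq(1-\alpha)\Xi_k+\alpha\Phi_{k+1}^\star\Xi_k(\Phi_{k+1}^\star)^\T+C\nu I .
\]
We also have $\Phi_{k+1}^\star\hP_k^\star(\Phi_{k+1}^\star)^\T\preceq(1-c)\hP_{k+1}^\star$. The least $\xi_k$ with $\Xi_k\preceq\xi_k\hP_k^\star$ is bounded, so it satisfies $\xi_{k+1}\le(1-\alpha c)\xi_k+C\nu$. Hence $\|\Xi_k\|\le C\nu$.

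It follows that $S_k$ and $K_k^\loc$ change by at most $C\nu$ per step. Therefore $\sqrt{\epsilon_{k+1}}\le\sqrt{(1-\alpha)\epsilon_k}+C\nu$, and $\epsilon_k\le C\nu^2$. Equation~\eqref{eq:mismatch} holds unchanged for varying $F$ and $H$. It gives $\xi_{k+1}\le(1-c)\xi_k+C\nu^2$, which proves (b).
\end{proof}

\section{Counterexamples}
\label{app:failure}

\begin{proof}[Proof of Theorem~\ref{thm:failure}(a)]
\emph{The error map.} Let $S$ be diagonal with distinct entries $s_1,\ldots,s_m\in[1,\kappa]$. After $t$ CG iterations, a row error $a\in\R^m$ becomes $\phi(a)=a\,q(S)$. Here $q$ minimizes $\sum_ia_i^2s_iq(s_i)^2$ among polynomials of degree at most $t$ with $q(0)=1$. The map $\phi$ is homogeneous, does not enlarge supports, and commutes with sign changes of coordinates. It vanishes on vectors with at most $t$ nonzero entries.

If $a$ has exactly $t+1$ nonzero entries, then $\phi(a)$ has the same support. Indeed, optimality gives $\sum_ia_i^2q(s_i)s_i^{j+1}=0$ for $1\le j\le t$. The maximal minors of this Vandermonde system are nonzero, so $q(s_i)$ vanishes either everywhere or nowhere on the support. A nonzero polynomial of degree at most $t$ cannot have $t+1$ roots.

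\emph{Periodic rows.} For $\chi\in\{1,2\}$, call a three-periodic sequence of pairs $(y_k,e_k)\in\R^m\times\R^m$ a $\chi$-orbit if
\[
e_k=\phi\bigl(\chi^{-1}(y_{k-1}+e_{k-1})-y_k\bigr)\qquad\text{for all }k .
\]
We claim that the $\chi$-orbits span the $6m$-dimensional space of three-periodic sequences. Any three multiples $y_0,y_1,y_2$ of one coordinate vector form an orbit with $e=0$. These orbits span all sequences with $e=0$.

Next take $a$ with $t+1$ nonzero entries. Write $\phi(a)-a=d'+d''$, where $d'$ has at most $t$ nonzero entries and $d''$ has at most one. Then
\[
(y_0,y_1,y_2)=(0,-a,\chi^{-1}d''),\qquad(e_0,e_1,e_2)=(0,\phi(a),0)
\]
is an orbit. Changing the sign of $a_i$ and subtracting leaves a nonzero multiple of the $i$th coordinate vector in the component $e_1$. Cyclic shifts do the same for $e_0$ and $e_2$. This proves the claim.

Choose a basis of $6m$ orbits and stack its members as the rows of three-periodic matrices $Z_k^{(\chi)},W_k^{(\chi)}\in\R^{6m\times m}$, containing the $y_k$ and the $e_k$ respectively. The square matrix $[Z_0^{(\chi)},Z_1^{(\chi)},Z_2^{(\chi)},W_0^{(\chi)},W_1^{(\chi)},W_2^{(\chi)}]$ is invertible. We can therefore define matrices $N_1$, $N_2$ and $M$ by
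\[
N_\chi Z_k^{(\chi)}=0,\qquad N_\chi W_k^{(\chi)}=2\chi Z_{k+1}^{(\chi)},\qquad
MZ_k^{(1)}=0,\qquad MW_k^{(1)}=\tfrac12I_m .
\]

\emph{The model.} On $\R^m\oplus\R^{6m}\oplus\R^{6m}$, put $H=[I,0,0]$ and
\[
F=\begin{pmatrix}0&M&0\\0&N_1&0\\0&0&N_2\end{pmatrix},\qquad
\mathbf Z_k=\begin{pmatrix}\frac14I\\Z_k^{(1)}\\2^kZ_k^{(2)}\end{pmatrix},\qquad
\mathbf W_k=\begin{pmatrix}0\\W_k^{(1)}\\2^kW_k^{(2)}\end{pmatrix}.
\]
Then $F^2=0$, $FH^\T=0$, $F\mathbf Z_k=0$ and $F\mathbf W_k=2\mathbf Z_{k+1}$. Let $Q=\eta I$, $P^\circ=\eta(I+FF^\T)$ and $R=\frac34S-HP^\circ H^\T$, with $\eta>0$ so small that $R\succ0$. We claim that the run with the corresponding $P_1$ and $K_0$ is
\begin{equation}
P_k=P^\circ+4\mathbf Z_kS\mathbf Z_k^\T,\qquad
K_k=P^\circ H^\T S^{-1}+\mathbf Z_k+\mathbf W_k .
\label{eq:cgrun}
\end{equation}
Suppose that Eq.~\eqref{eq:cgrun} holds for $P_k$ and $K_{k-1}$. Since $H\mathbf Z_k=\frac14I$, we get $S_k=S$ and $K_k^\loc=P^\circ H^\T S^{-1}+\mathbf Z_k$. Thus $A_k=\mathbf Z_{k-1}+\mathbf W_{k-1}-\mathbf Z_k$. The orbit equations and the homogeneity of $\phi$ give $E_k=\mathbf W_k$, which is the formula for $K_k$.

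Next, $FP_k=\eta F$, so $FK_k^\loc=\eta FH^\T S^{-1}=0$. From $\hP_k=P_k-K_k^\loc S(K_k^\loc)^\T+\mathbf W_kS\mathbf W_k^\T$ we obtain
\[
P_{k+1}=\eta FF^\T+4\mathbf Z_{k+1}S\mathbf Z_{k+1}^\T+\eta I ,
\]
which completes the induction. Finally, $W_k^{(2)}$ is nonzero and periodic. Hence $\tr\hP_k\ge\tr(\mathbf W_kS\mathbf W_k^\T)\ge c\,4^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}(b)]
Let $Fx=(x_2,x_3,0)^\T$, $Hx=(x_1,0)^\T$, $Q=I_3$ and $R=I_2$. Let the solver return
\[
E_k=\vartheta_kA_kS_k^{1/2}O_kS_k^{-1/2},
\]
where $O_k$ is orthogonal, $\vartheta_k^2=1-\alpha$ for odd $k$, and $\vartheta_k=1$ for even $k$. Both descent requirements hold. Choose $O_k$ so that the third row of $E_k$ is supported on the first sensor for odd $k$ and on the second sensor for even $k$.

Start from $P_1=\diag(1,b,1)$ and a gain $K_0$ whose second row is zero. By induction, $P_k$ is diagonal, the last two rows of $K_k^\loc$ vanish, and the second row of $K_k$ vanishes. Write $S_k=\diag(s_k,1)$ and $h_k=(E_kS_kE_k^\T)_{33}$. Then $s_1=2$, $s_2=2+b$ and $s_{k+2}=4+h_k$.

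For even $k$, put $\ell_k=s_k/s_{k-1}$. The choice of $O_k$ gives $h_k=\ell_kh_{k-1}$ and $h_{k+1}=(1-\alpha)h_k$. Hence
\[
h_{k+1}=(1-\alpha)\ell_kh_{k-1},\qquad
\ell_{k+2}=\frac{4+\ell_kh_{k-1}}{4+h_{k-1}}\ge\ell_k\Bigl(1-\frac4{h_{k-1}}\Bigr).
\]
Choose $b$ so that $(1-\alpha)\ell_2\ge4$, and $K_0$ so that $h_1\ge16$. Induction gives $h_{2j+1}\ge16\cdot2^j$ and $\ell_{2j+2}\ge\ell_2\bigl(1-\frac14\sum_{i<j}2^{-i}\bigr)\ge\ell_2/2$. The covariance is therefore unbounded.
\end{proof}

\end{document}
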